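# On the choice of the norm in sparse regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse regular variation describes the extremes of a heavy-tailed vector through the limit $\mathbf Z$ of its Euclidean projection onto the simplex. Meyer and Wintenberger showed how to recover the spectral measure from the tail index $\alpha$ and the distribution of $\mathbf Z$. We prove that this property singles out the $\ell^1$-norm. Among the sparsity-inducing norms which are smooth on the orthant, only the weighted $\ell^1$-norms allow recovery for every $\alpha$ and in all units of measurement. For the elastic net, recovery is possible if and only if $\alpha\ge1$. We also classify the quadratic norms completely. In dimension at least three, recovery fails for the norm $(|\mathbf x|_1^2+\epsilon x_1^2)^{1/2}$ for every $\epsilon>0$ and every $\alpha>0$.

## 1 Introduction

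The tail dependence of a heavy-tailed vector is usually summarized by its spectral measure. Given a norm $N$, a random vector $\mathbf X\in\mathbb R^d_+$ is regularly varying if

$$
\mathbb P\big((N(\mathbf X)/t,\ \mathbf X/N(\mathbf X))\in\cdot\mid N(\mathbf X)>t\big)\xrightarrow{w}\mathbb P((Y,\boldsymbol\Theta)\in\cdot),\qquad t\to\infty,\tag{1.1}
$$

where $Y$ is Pareto($\alpha$) and independent of $\boldsymbol\Theta$. The distribution of $\boldsymbol\Theta$ is the spectral measure. If (1.1) holds for one norm, then it holds for all of them.

Meyer and Wintenberger (2021) take the $\ell^1$-norm and replace $\mathbf X/N(\mathbf X)$ by the Euclidean projection of $\mathbf X/t$ onto the unit ball. This sets small coordinates to zero and leads to a new angular limit $\mathbf Z$. Under a differentiability assumption, their Theorem 1 expresses the spectral measure in terms of $\alpha$ and the distribution of $\mathbf Z$, so that sparsity costs no information. Procedures which detect extremal directions from the projected data have been developed by Meyer and Wintenberger (2024) and Butsch and Fasen-Hartmann (2024, 2026).

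All these works use the $\ell^1$-norm. Other norms also have sparse projections, for instance the elastic net (Zou and Hastie, 2005) and the sparse group lasso (Simon et al., 2013). Since (1.1) does not depend on the norm, one may expect the recovery theorem to extend to them, at least when they are close to $\ell^1$. We show that it does not. Theorem 1 gives counterexamples for all $\alpha<1$ as soon as an edge of the ball is curved. Theorem 2 deduces a characterization of the weighted $\ell^1$-norms. Theorem 3 settles the quadratic norms for all $\alpha$ and $d$, and provides counterexamples in the standardized case $\alpha=1$ too.

To our knowledge this question has not been studied. The closest identifiability results concern linear maps. The validity of the Cramér–Wold device for regular variation depends on whether $\alpha$ is an integer (Basrak et al., 2002; Hult and Lindskog, 2006; van Delft, 2026). For linear filters, Jacobsen et al. (2009) and Damek et al. (2014) obtain counterexamples from zeros of Mellin transforms, and we borrow this idea. Our integral equations are perturbations of the cordial Volterra equations of Vainikko (2009), for which Darbenas and Oliver (2019) derive uniqueness from monotonicity conditions. The comparison of two exponential weights in Lemma 5 goes back to Kondrat'ev (1967).

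**Outline.** Section 2 defines the angular limit for a general norm and characterizes the weighted $\ell^1$-norms. Section 3 deals with quadratic norms and gives an explicit example. The proofs are in the appendices.

**Notation.** Throughout, $d\ge2$. We write $|\cdot|$ and $|\cdot|_2$ for the $\ell^1$- and $\ell^2$-norms, and $\mathbf e_1,\dots,\mathbf e_d$ for the canonical basis. Inequalities and positive parts of vectors are taken coordinate by coordinate. All norms depend only on the absolute values of the coordinates. For a nonempty $\beta\subset\{1,\dots,d\}$, $N_\beta$ is the restriction of $N$ to the coordinates in $\beta$. The sphere $\mathbb S_N=\{\mathbf x\in\mathbb R^d_+:N(\mathbf x)=1\}$ is partitioned into the faces $C_\beta=\{\mathbf x\in\mathbb S_N:\mathbf x_\beta>\mathbf 0,\ \mathbf x_{\beta^c}=\mathbf 0\}$. These are called vertices if $|\beta|=1$ and edges if $|\beta|=2$. We set $C=C_{\{1,\dots,d\}}$.

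## 2 Sparse regular variation for a general norm

### 2.1 From the simplex to other spheres

Let $\pi_N$ be the Euclidean projection onto the unit ball of $N$. It is continuous, and $\mathbf 0\le\pi_N(\mathbf x)\le\mathbf x$ for $\mathbf x\in\mathbb R^d_+$. Under (1.1), the distribution of $\pi_N(\mathbf X/t)$ given $N(\mathbf X)>t$ converges to that of $\mathbf Z=\pi_N(Y\boldsymbol\Theta)$. For a finite signed measure $\sigma$ on $\mathbb S_N$ we put

$$
\mathcal R\sigma=\int_{\mathbb S_N}\mathbb P(\pi_N(Y\boldsymbol\theta)\in\cdot)\,\sigma(\mathrm d\boldsymbol\theta),
$$

so that $\mathcal R$ maps the spectral measure to the distribution of $\mathbf Z$.

**Definition 1** (Determining norm). The norm $N$ is *$\alpha$-determining* if $\mathcal R$ is injective on probability measures.

We use three elementary properties.

- **P1.** The operator $\mathcal R$ preserves total mass. Hence $N$ is $\alpha$-determining if and only if $\ker\mathcal R=\{0\}$.
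- **P2.** On a coordinate subspace, $\pi_N$ coincides with $\pi_{N_\beta}$. Hence if $N$ is $\alpha$-determining, so is every $N_\beta$.
- **P3.** If $\sigma$ is carried by $C_\beta$, then $\mathcal R\sigma$ is carried by the faces $C_\gamma$ with $\gamma\subset\beta$. Measures carried by the vertices are fixed by $\mathcal R$.

**Proposition 1.** *Assume that $N$ is not $\alpha$-determining.*

1. *Two mutually singular spectral measures give the same distribution of $\mathbf Z$.*
2. *There is a vector $\mathbf X$ which is not regularly varying, although $N(\mathbf X)$ is Pareto($\alpha$) and the distribution of $\pi_N(\mathbf X/t)$ given $N(\mathbf X)>t$ converges in total variation.*

**Definition 2** (Sparsifying norm). The norm $N$ is *sparsifying* if its restriction to $\mathbb R^d_+\setminus\{\mathbf 0\}$ is $C^\infty$ up to the boundary and has positive partial derivatives.

For such a norm, $\mathbf x\in\mathbb R^d_+$ with $N(\mathbf x)>1$, and $\mathbf z\in\mathbb S_N$, the Karush–Kuhn–Tucker conditions read

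$$
\pi_N(\mathbf x)=\mathbf z\iff\mathbf z=(\mathbf x-\lambda\nabla N(\mathbf z))_+\ \text{ for some }\lambda>0.\tag{2.1}
$$

The positivity of the gradient is thus what sets small coordinates to zero. Examples are the weighted $\ell^1$-norms $\sum_j a_j|x_j|$ with $\mathbf a>\mathbf 0$, and the elastic-net norms $|\mathbf x|+\epsilon|\mathbf x|_2$.

### 2.2 Main results

A point $\boldsymbol\theta\in C$ is *critical* if $\nabla N(\boldsymbol\theta)$ is proportional to $\boldsymbol\theta$. For a sparsifying norm on $\mathbb R^2$, the gradient points into the open quadrant at both vertices. The critical points therefore form a nonempty compact subset of the edge.

**Theorem 1** (Bivariate case). *Let $N$ be a sparsifying norm on $\mathbb R^2$.*

1. *If $\alpha\ge1$, then $N$ is $\alpha$-determining.*
2. *If $\alpha<1$ and $\mathbb S_N$ has nonzero curvature at the critical point closest to the first axis, then $\ker\mathcal R$ has infinite dimension.*

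By P2, a single curved edge rules out recovery for all $\alpha<1$, in any dimension. This applies to the sparse group lasso as soon as one group contains two coordinates. For the elastic net the threshold is exact in every dimension.

**Corollary 1.** *For every $\epsilon>0$, the norm $|\mathbf x|+\epsilon|\mathbf x|_2$ on $\mathbb R^d$ is $\alpha$-determining if and only if $\alpha\ge1$.*

Regular variation is preserved when each coordinate is expressed in a new unit. Requiring recovery for all such rescalings of the norm leaves only one family.

**Theorem 2** (Characterization of the $\ell^1$-norm). *Let $N$ be a sparsifying norm on $\mathbb R^d$, and set $N^{\mathbf a}(\mathbf x)=N(a_1x_1,\dots,a_dx_d)$. The following are equivalent.*

1. *For every $\alpha>0$, all the norms $N^{\mathbf a}$, $\mathbf a>\mathbf 0$, are $\alpha$-determining.*
2. *For some $\alpha\in(0,1)$, all these norms are $\alpha$-determining.*
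3. *$N$ is a weighted $\ell^1$-norm.*

*If $N$ is real analytic on $\mathbb R^d_+\setminus\{\mathbf 0\}$ and is not a weighted $\ell^1$-norm, then for almost every $\mathbf a$ the norm $N^{\mathbf a}$ is $\alpha$-determining for no $\alpha<1$.*

**Remark 1** (What holds for every norm). The support of the vector $\mathbf Z$ is contained in that of $\boldsymbol\Theta$, with equality when $Y$ is close enough to $1$. So the two vectors have the same maximal directions, as in Theorem 2 of Meyer and Wintenberger (2021). Moreover, the *joint* distribution of $(Y,\mathbf Z)$ always determines the spectral measure, by conditioning on $Y\le1+\eta$ and letting $\eta\to0$. Our results concern the distribution of $\mathbf Z$ alone, which is what their inversion formula uses.

## 3 Quadratic norms

### 3.1 A complete classification

Theorem 1 might suggest that the difficulty disappears once the margins are standardized to $\alpha=1$. This is false for $d\ge3$. Let $Q$ be a symmetric positive semidefinite matrix with positive entries, and consider the sparsifying norm

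$$
N_Q(\mathbf x)=\Big(\sum_{i,j}Q_{ij}|x_i||x_j|\Big)^{1/2}.
$$

The $\ell^1$-norm corresponds to $Q_{ij}\equiv1$.

**Theorem 3** (Quadratic norms). *Let $\alpha>0$. The norm $N_Q$ is $\alpha$-determining if and only if*

$$
Q=\mathbf a\mathbf a^\top+\epsilon I_d\quad\text{for some }\mathbf a>\mathbf 0,\ \epsilon\ge0,\tag{3.1}
$$

*and either $\epsilon=0$ or $\alpha\ge1$.*

Under (3.1), all $2\times2$ principal blocks of $Q$ have the same smallest eigenvalue. This fails for the following perturbation of the $\ell^1$-norm.

**Corollary 2.** *For $d\ge3$ and $\epsilon>0$, the norm $(|\mathbf x|^2+\epsilon x_1^2)^{1/2}$ is $\alpha$-determining for no $\alpha>0$.*

Two mechanisms are involved. Along an edge, $\mathcal R$ is a Volterra operator whose lower limit of integration moves when the edge is curved. Its kernel is monotone for $\alpha\ge1$, but singular at that limit for $\alpha<1$. On a two-dimensional face, unequal principal curvatures create a stationary phase, which allows cancellation even for $\alpha\ge1$.

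### 3.2 Extremal directions

The lost information may include the list of faces which carry mass.

**Example 1.** Let $d=2$, $\alpha<1$ and $N(\mathbf x)^2=|\mathbf x|^2+\epsilon|\mathbf x|_2^2$ with $0<\epsilon\le1/2$. We label directions by $u=(x_1-x_2)/(x_1+x_2)\in[-1,1]$ and put $\kappa=\epsilon/(2+\epsilon)$. The function

$$
A(s)=\int_\kappa^1(m-\kappa)^{\alpha-1}m^s\,\mathrm dm
$$

has a zero $s$ with $\operatorname{Re}s\ge4$. For $u\in[0,1]$ set

$$
f(u)=\sum_{j\ge0}(-\kappa^2)^ju^{s+2j}\prod_{l=1}^j\frac{A(s+2l-1)}{A(s+2l)},\qquad S(u)=(1+\kappa u^2)^{1+\alpha/2}\operatorname{Re}f(u).
$$

Then $S$ is Lipschitz, $S(0)=0$ and $S(1)>0$. For small $\eta>0$, the spectral measures

$$
\tfrac12\,\mathrm du\qquad\text{and}\qquad\big(\tfrac12-\eta S'(u)\mathbf 1_{u>0}\big)\,\mathrm du+\eta S(1)\,\delta_1
$$

give the same distribution of $\mathbf Z$. The first coordinate can be extreme on its own under the second measure, but not under the first. These claims are proved in Appendix A.

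## 4 Conclusion

The norm is immaterial in regular variation, but the recovery theorem of Meyer and Wintenberger depends on it. For $d\ge3$, an arbitrarily small perturbation of the $\ell^1$-norm destroys recovery for all tail indices at once. Among sparsifying norms, recovery for all tail indices and all units characterizes the weighted $\ell^1$-norms. For a fixed $\alpha\ge1$ and $d\ge3$, we have a classification for quadratic norms only, and the general case remains open.

## Appendix A: Continuation of Example 1

The substitution $m=\kappa e^t$ and Lemma 4 below provide the zero $s$. Integrating the derivative of $(m-\kappa)^\alpha m^z$ gives

$$
(\alpha+z)A(z)-\kappa zA(z-1)=(1-\kappa)^\alpha.
$$

Hence $B_j=(\alpha+s+j)A(s+j)/(1-\kappa)^\alpha$ satisfies

$$
B_0=0,\qquad B_j=1+\kappa\,\frac{s+j}{s+j+\alpha-1}\,B_{j-1}.
$$

Since $\kappa\le1/5$ and $\operatorname{Re}s\ge4$, we get $|B_j-1|\le|B_{j-1}|/4$, and by induction $|B_j-1|\le1/3$ for $j\ge1$. For such $j$ it follows that $A(s+j)\ne0$ and $|A(s+j)/A(s+j+1)|\le5/2$. The $j$-th coefficient of $f$ thus has modulus at most $10^{-j}$. So $f$ is Lipschitz and $\operatorname{Re}f(1)\ge8/9$.

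Termwise integration gives

$$
\int_\kappa^1(m-\kappa)^{\alpha-1}(1+\kappa^2w^2m)f(mw)\,\mathrm dm=0,\qquad0<w\le1.
$$

We apply Lemma 1 with $\mathbf p=(1,1)/\sqrt2$ and $\mathbf q=(1,-1)/\sqrt2$. Here $n(u)^2=(2+\epsilon)(1+\kappa u^2)$ and $\psi(u)=\kappa u$. For $\sigma=S'(u)\mathbf 1_{u>0}\,\mathrm du$, the function $f_\sigma$ of that lemma is a multiple of $\operatorname{Re}f$. Hence $\mathcal R\sigma$ vanishes on $(0,1)$, and the last assertion of the lemma gives $\sigma-S(1)\delta_1\in\ker\mathcal R$.

## Appendix B: Proofs

Since $\mathcal R$ is a real operator, we may construct complex measures in its kernel and then take real and imaginary parts.

### B.1 Some results on the projection

Let $N$ be sparsifying, let $\mathbf p>\mathbf 0$ and $\mathbf q$ be orthonormal, and suppose that $\mathbf p+u\mathbf q>\mathbf 0$ for $0\le u<b$. Put

$$
n(u)=N(\mathbf p+u\mathbf q),\qquad\boldsymbol\theta(u)=\frac{\mathbf p+u\mathbf q}{n(u)},\qquad\psi(u)=\frac{n'(u)}{n(u)-un'(u)}.
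$$

By Euler's relation, $n-un'=\mathbf p\cdot\nabla N>0$. Moreover $\psi'=nn''/(n-un')^2\ge0$.

We call $\Gamma=\boldsymbol\theta((0,b))$ an *arc* if $\nabla N$ belongs to the span of $\mathbf p$ and $\mathbf q$ along $\Gamma$, $\psi(0)=0$, and $\psi(u)<u$ on $(0,b)$. Then $\nabla N(\boldsymbol\theta(u))$ is a positive multiple of $\mathbf p+\psi(u)\mathbf q$. We write $\Gamma_w=\boldsymbol\theta((0,w])$ and

$$
K(u,v)=(u-v)^{\alpha-1}(1+v\psi(u)).
$$

**Lemma 1** (The operator along an arc). *Let $\sigma$ be a finite signed measure on $\mathbb S_N$, and put $f_\sigma(u)=(n(u)-un'(u))\,n(u)^{-\alpha-1}\sigma(\Gamma_u)$. For $0<w<b$,*

$$
\mathcal R\sigma(\Gamma_w)=\alpha\Big(\frac{n(w)}{w-\psi(w)}\Big)^{\alpha}\int_{\psi(w)}^wK(u,\psi(w))f_\sigma(u)\,\mathrm du.\tag{B.1}
$$

*Suppose moreover that $d=2$, that $\boldsymbol\theta(b)$ is a vertex, that $\sigma$ is carried by $\Gamma$, and that $\mathcal R\sigma$ vanishes on $\Gamma$. Then $\sigma-\sigma(\Gamma)\delta_{\boldsymbol\theta(b)}\in\ker\mathcal R$.*

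*Proof.* By (2.1), the points outside the ball which project onto $\boldsymbol\theta(w)$ are $\boldsymbol\theta(w)+\lambda(\mathbf p+\psi(w)\mathbf q)$, $\lambda>0$. Their directions are the $\boldsymbol\theta(u)$ with $\psi(w)<u<w$. Taking the scalar product with $\mathbf q-\psi(w)\mathbf p$ shows that these points are $\boldsymbol\theta(u)/T(u,w)$, where

$$
T(u,w)=\frac{(u-\psi(w))\,n(w)}{(w-\psi(w))\,n(u)}.
$$

Fix $u\in(0,b)$. On the interval $\{w\in[u,b):\psi(w)<u\}$, the function $T(u,\cdot)$ is continuous, starts at $1$, and is then smaller than $1$. It is injective because $\pi_N$ is single-valued, so it decreases. If the interval ends before $b$, then $T(u,\cdot)$ tends to $0$ there. Therefore

$$
\mathbb P(\pi_N(Y\boldsymbol\theta(u))\in\Gamma_w)=1-T(u,w)_+^\alpha,\qquad0<u\le w,
$$

and directions outside $\Gamma_w$ do not contribute. By Fubini's theorem,

$$
\mathcal R\sigma(\Gamma_w)=\int_{\psi(w)}^w\sigma(\Gamma_u)\,\partial_u\big[T(u,w)^\alpha\big]\,\mathrm du.
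$$

The identity $n-(u-v)n'=(n-un')(1+v\psi)$ gives (B.1).

For the last assertion, note that only the ray through $\boldsymbol\theta(0)$ projects onto $\boldsymbol\theta(0)$. For $\boldsymbol\theta\in\Gamma$, the continuous path $y\mapsto\pi_N(y\boldsymbol\theta)$, $y\ge1$, thus stays in $\Gamma\cup\{\boldsymbol\theta(b)\}$. Hence $\mathcal R\sigma=\sigma(\Gamma)\delta_{\boldsymbol\theta(b)}$, and P3 concludes. ∎

Suppose that $\alpha\ge1$. Then $K(\cdot,\psi(w))/K(w,\psi(w))$ is continuous, nonnegative and nondecreasing on $[\psi(w),w]$. On this interval it is the distribution function of a variable $U_w\in[\psi(w),w)$. With $F(w)=\int_0^wf$, we have for bounded $f$

$$
\int_{\psi(w)}^wK(u,\psi(w))f(u)\,\mathrm du=K(w,\psi(w))\,\big(F(w)-\mathbb EF(U_w)\big).\tag{B.2}
$$

**Lemma 2** (Uniqueness along an arc). *Assume that $\alpha\ge1$ or $\psi\equiv0$. If $\mathcal R\sigma$ vanishes on $\Gamma$, then so does $\sigma$.*

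*Proof.* If $\psi\equiv0$, then $\int_0^wu^{\alpha-1}f_\sigma(u)\,\mathrm du=0$ for all $w$. If $\alpha\ge1$, the primitive $F$ of $f_\sigma$ satisfies $F(w)=\mathbb EF(U_w)$. Since $U_w<w$, the smallest maximizer of $|F|$ on $[0,c]$, for any $c<b$, cannot be positive. So $F=0$. In both cases $f_\sigma=0$ almost everywhere, hence everywhere by right continuity. ∎

By (2.1), for a critical point $\boldsymbol\theta$, a point $\boldsymbol\theta'\in\mathbb S_N$ and $y>1$, we have $\pi_N(y\boldsymbol\theta')=\boldsymbol\theta$ if and only if $\boldsymbol\theta'=\boldsymbol\theta$. Hence

$$
\mathcal R\sigma=\sigma\quad\text{on the set of critical points.}\tag{B.3}
$$

**Lemma 3** (Norms with an axis). *Let $\mathbf a>\mathbf 0$ and $\epsilon\ge0$. Suppose that $N(\mathbf x)$ equals $\mathbf a\cdot\mathbf x+\epsilon|\mathbf x|_2$ or $((\mathbf a\cdot\mathbf x)^2+\epsilon|\mathbf x|_2^2)^{1/2}$ on $\mathbb R^d_+$. If $\epsilon=0$ or $\alpha\ge1$, then $N$ is $\alpha$-determining.*

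*Proof.* Suppose that $0\neq\sigma\in\ker\mathcal R$, and take a maximal $\beta$ with $\sigma|_{C_\beta}\ne0$. By P3, $\mathcal R(\sigma|_{C_\beta})$ vanishes on $C_\beta$. Since $N_\beta$ has the same form as $N$, it suffices to prove that $(\mathcal R\sigma)|_C=0$ implies $\sigma|_C=0$.

Take $\mathbf p=\mathbf a/|\mathbf a|_2$. The gradient at $\mathbf x$ is a positive multiple of $\mathbf p$ plus a nonnegative multiple of $\mathbf x$. So $C$ is the disjoint union of the critical point $\mathbf p/N(\mathbf p)$, which is covered by (B.3), and of arcs $\boldsymbol\theta_{\mathbf q}((0,b_{\mathbf q}))$ indexed by the unit vectors $\mathbf q\perp\mathbf p$. The functions $n$ and $\psi$ do not depend on $\mathbf q$, and $\psi\equiv0$ if $\epsilon=0$.

Let $W$ be a Borel set of vectors $\mathbf q$ with $b_{\mathbf q}\ge b$. The proofs of Lemmas 1 and 2 apply unchanged with $\Gamma_w$ replaced by $\{\boldsymbol\theta_{\mathbf q}(u):0<u\le w,\ \mathbf q\in W\}$, for $w<b$. Hence $\sigma$ gives mass zero to all these sets. They form a $\pi$-system which generates the Borel sets of $C\setminus\{\mathbf p/N(\mathbf p)\}$, and countably many of them cover this set. ∎

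### B.2 Proof of Proposition 1

A nonzero element of $\ker\mathcal R$ has total mass zero. Its normalized positive and negative parts $\sigma_0,\sigma_1$ prove the first point.

For the second, let $N(\mathbf X)$ be Pareto($\alpha$) and put $h(r)=\sin^2\sqrt{\log r}$. Given $N(\mathbf X)=r$, let $\mathbf X/N(\mathbf X)$ have distribution $\sigma^r=h(r)\sigma_1+(1-h(r))\sigma_0$. For every $y\ge1$, $h(ty)-h(t)\to0$ as $t\to\infty$. By dominated convergence, the left-hand side of (1.1) is at total variation distance $o(1)$ from $\text{Pareto}(\alpha)\otimes\sigma^t$. Now $\sigma^t$ does not converge, whereas $\mathcal R\sigma^t=\mathcal R\sigma_0$ for all $t$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

Let $d=2$ and consider a connected component of the set of noncritical points of the edge. On it, $\nabla N(\boldsymbol\theta)$ always lies on the same side of $\boldsymbol\theta$. The endpoint on that side cannot be a vertex, since the gradient has positive coordinates. It is therefore critical, and the component is an arc starting there. There are countably many components, so Lemma 2, (B.3) and P3 prove the first point.

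The second point requires two lemmas.

**Lemma 4** (Zeros in one variable). *Let $0<\alpha<1$, and let $\rho$ be smooth and positive on $[0,\ell]$ with $\rho(0)=1$. Put $A(s)=\int_0^\ell t^{\alpha-1}\rho(t)e^{st}\,\mathrm dt$. For every real $M$,*

$$
|A(M+iy)|\sim\Gamma(\alpha)|y|^{-\alpha},\qquad|y|\to\infty.\tag{B.4}
$$

*Moreover, $A$ has zeros with arbitrarily large real part.*

*Proof.* The function $t^{\alpha-1}(\rho(t)e^{Mt}\mathbf 1_{t<\ell}-e^{-t})\mathbf 1_{t>0}$ is integrable and of bounded variation. Hence $A(M+iy)=\Gamma(\alpha)(1-iy)^{-\alpha}+O(1/|y|)$, which gives (B.4).

For real $x\to\infty$ we have $e^{-\ell x}A(x)\sim\ell^{\alpha-1}\rho(\ell)/x$. Also $|A(s)|\le A(\operatorname{Re}s)$. Suppose that the real parts of the zeros are bounded above. Then for some $M\ge1$ the function $h(s)=-\log|e^{-\ell s}A(s)|$ is harmonic and nonnegative on $\operatorname{Re}s\ge M$, and $h(x)\sim\log x$.

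By the Herglotz representation, such a function is the Poisson integral of its boundary values plus $c(\operatorname{Re}s-M)$, with $c\ge0$. Logarithmic growth forces $c=0$. The same holds for $\log|s|$. By (B.4), $h(s)\le\alpha\log|s|+O(1)$ on the boundary, and hence in the half-plane. Since $\alpha<1$, this contradicts $h(x)\sim\log x$. ∎

**Lemma 5** (Null solutions). *Let $0<\alpha<1$, and consider an arc with $\kappa=\psi'(0)>0$ and $\psi(b)<b$. The Lipschitz functions $f$ on $[0,b]$ such that $f(0)=0$ and*

$$
\int_{\psi(w)}^wK(u,\psi(w))f(u)\,\mathrm du=0,\qquad0<w\le b,\tag{B.5}
$$

*form a space of infinite dimension.*

*Proof.* STEP 1: Change of variable.

Put $\omega(u)=u-\psi(u)$, and note that $\kappa\le1$. Let $\Phi(t,v)$ solve $\partial_t\Phi=\omega(\Phi)$ with $\Phi(0,v)=v$. Set $J=\partial_v\Phi$ and $I(t,v)=\int_0^tJ(t',v)\,\mathrm dt'$. Then

$$
\omega(\Phi)=\omega(v)J,\qquad\Phi-v=\omega(v)I.
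$$

For $v>0$, the relation $\psi(\Phi(t,v))=v$ is thus equivalent to $I=J$. At $v=0$, the function $I-J$ starts at $-1$ and has derivative $\kappa e^{(1-\kappa)t}$. So it has a simple zero $\ell(0)>0$, which extends to a smooth function $\ell(v)$ for small $v$.

Substituting $u=\Phi(t,v)$, we find that (B.5) at $w=\Phi(\ell(v),v)$ is equivalent to

$$
\int_0^{\ell(v)}t^{\alpha-1}\rho(t,v)f(\Phi(t,v))\,\mathrm dt=0,\qquad\rho=\Big(\frac It\Big)^{\alpha-1}J\,\frac{1+v\psi(\Phi)}{1+v\psi(v)}.
$$

The function $\rho$ is smooth and positive, and $\rho(0,v)=1$.

Let $\phi(x)=\Phi(x,b/2)$ for $x\le0$. This function and all its derivatives tend to $0$ at $-\infty$. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a large negative $x_0$, put $v(x)=\chi(x-x_0)\phi(x)$ and

$$
Bg(x)=\int_0^{\ell(v(x))}t^{\alpha-1}\rho(t,v(x))\,g(x+t)\,\mathrm dt,\qquad x\in\mathbb R.
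$$

If $Bg=0$, then $f=g\circ\phi^{-1}$ satisfies (B.5) for all small $w$.

STEP 2: Inversion of $B$ in weighted spaces.

Let $B_0$ be the operator obtained with $v\equiv0$, and let $A$ be the function of Lemma 4 for $\rho(\cdot,0)$ and $\ell(0)$. Let $H^r_M=e^{Mx}H^r(\mathbb R)$, where $H^r$ is the $L^2$ Sobolev space. Choose $M$ such that $A$ has no zero with real part $M$. After conjugation by $e^{Mx}$, the operator $B_0$ is the Fourier multiplier $A(M+iy)$. By (B.4) it is an isomorphism from $H^r_M$ onto $H^{r+\alpha}_M$.

Since $\rho(t,v)-\rho(t,0)=tv\tilde\rho(t,v)$ with $\tilde\rho$ smooth, the difference $E=B-B_0$ is

$$
Eg(x)=\int_{\ell(0)}^{\ell(v(x))}t^{\alpha-1}\rho(t,v(x))g(x+t)\,\mathrm dt+v(x)\int_0^{\ell(0)}t^\alpha\tilde\rho(t,v(x))g(x+t)\,\mathrm dt.
$$

By Young's inequality, its norm on $H^0_M$ is $O(\sup v)$.

We now differentiate $Eg$ and integrate by parts in $t$. No boundary term appears at $t=0$, because of the factor $t^\alpha$. The result is a sum of terms $c(x)g(x+\ell(0))$, terms $c(x)g(x+\ell(v(x)))$, and integrals of $t^{\alpha-1}c(x,t)g(x+t)$ over the same two intervals. All derivatives of the coefficients $c$ are bounded uniformly in $x_0$, and $x\mapsto x+\ell(v(x))$ has derivative in $[1/2,2]$. Hence $E:H^r_M\to H^{r+1}_M$ is bounded uniformly in $x_0$. This holds for integers $r\ge0$, and by interpolation for all $r\ge0$.

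Interpolation also shows that $E:H^0_M\to H^\alpha_M$ has norm $O((\sup v)^{1-\alpha})$. For $x_0$ negative enough, $B:H^0_M\to H^\alpha_M$ is therefore invertible, and its inverse tends to $B_0^{-1}$ as $x_0\to-\infty$. If $h\in C_c^\infty$ and $g=B^{-1}h$, each use of the relation $g=B_0^{-1}(h-Eg)$ gains $1-\alpha$ derivatives. So $g\in H^r_M$ for all $r$.

STEP 3: Solutions near zero.

Fix $k\ge1$. By Lemma 4 there are $1\le M_1<M_2$ as in Step 2 and distinct zeros $s_1,\dots,s_k$ of $A$ with real parts in $(M_1,M_2)$. Choose a $k$-dimensional space $\mathcal D\subset C_c^\infty$ on which $h\mapsto(\int he^{-s_jx}\,\mathrm dx)_{j\le k}$ is injective. For $h\in\mathcal D$ and $i=1,2$, let $g_i\in H^0_{M_i}$ solve $Bg_i=h$.

Consider first the same construction with $B_0$. If $g_1=g_2$, then $g_1e^{-s_jx}$ is integrable and

$$
\int he^{-s_jx}\,\mathrm dx=A(s_j)\int g_1e^{-s_jx}\,\mathrm dx=0,
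$$

so that $h=0$. Thus $h\mapsto g=g_1-g_2$ is injective for $B_0$. Since $\mathcal D$ has finite dimension, it is also injective for $B$ when $x_0$ is negative enough.

We have $Bg=0$. If $g$ vanishes near $-\infty$, then $g_1\in H^0_{M_2}$, so $g_1=g_2$ and $h=0$. By the Sobolev embedding, $g$ is smooth and $|g|+|g'|=O(e^x)$ at $-\infty$. Finally, $(\log\phi')'=\omega'(\phi)\le1$ gives $\phi'(x)\ge\phi'(0)e^x$ for $x\le0$. Hence $f=g\circ\phi^{-1}$ has a bounded derivative and $f(0+)=0$. We obtain $k$ independent smooth solutions of (B.5) on an interval $(0,w_0]$.

STEP 4: Continuation.

Choose $\delta>0$ with $\omega>3\delta$ on $[w_0,b]$. Let $f$ be a smooth solution on $(0,c]$, with $w_0\le c<b$. For $w\in[c-\delta,(c+\delta)\wedge b]$ we have $0<\psi(w)<c-2\delta$, and (B.5) reads

$$
\int_{c-\delta}^wK(u,\psi(w))f(u)\,\mathrm du=-\int_{\psi(w)}^{c-\delta}K(u,\psi(w))f(u)\,\mathrm du.
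$$

The right-hand side is known and vanishes at $w=c-\delta$. It is smooth in $w$, as one sees by rescaling the interval to $[0,1]$. The kernel on the left is smooth and positive. Differentiation therefore gives an equivalent Volterra equation of the second kind with smooth data. Its unique solution is smooth and agrees with $f$ on $[c-\delta,c]$. Finitely many such steps reach $b$. ∎

**End of the proof.** We apply Lemma 5 to the arc which joins the critical point of the statement to the first vertex. The curvature assumption means that $\psi'(0)>0$. We have $\psi(b)<b$ because the gradient at the vertex has positive coordinates. Each solution $f$ equals $f_\sigma$ for a measure $\sigma$ with bounded density on $\Gamma$. By Lemma 1, $\sigma-\sigma(\Gamma)\delta_{\boldsymbol\theta(b)}\in\ker\mathcal R$, and this measure determines $f$. This proves Theorem 1.

The edges of the elastic-net sphere have nonzero curvature everywhere. Corollary 1 thus follows from Theorem 1, P2 and Lemma 3. ∎

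### B.4 Proof of Theorem 2

Lemma 3 shows that 3 implies 1, and clearly 1 implies 2. Suppose now that 3 fails.

If all the restrictions $N_{\{1,j\}}$ were linear on the quadrant, then $\partial_jN(\mathbf e_1)=N(\mathbf e_j)$ for all $j$. On $\mathbb R^d_+$, the inequalities

$$
\nabla N(\mathbf e_1)\cdot\mathbf x\le N(\mathbf x)\le\sum_jN(\mathbf e_j)x_j
$$

would then be equalities, and 3 would hold. By P2 we may therefore assume that $d=2$ and that $N$ is not linear on the quadrant.

The function $g(t)=\partial_2N(1,t)/\partial_1N(1,t)$ is smooth, positive, nondecreasing and nonconstant on $[0,\infty)$. So $tg'(t)/g(t)$ is continuous and nonnegative, vanishes at $0$, and is not identically zero. Let $t_0$ be the first point at which it reaches a fixed small level in $(0,1)$. Then $g'(t_0)>0$, and $t/g(t)$ is strictly increasing on $[0,t_0]$.

Put $a=a_2/a_1$. The direction $(1,t/a)$ is critical for $N^{\mathbf a}$ if and only if $t/g(t)=a^2$. The curvature there is nonzero if and only if $g'(t)>0$. For $a^2=t_0/g(t_0)$, the critical point closest to the first axis corresponds to $t_0$. By Theorem 1, $N^{\mathbf a}$ is $\alpha$-determining for no $\alpha<1$, so 2 fails.

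In the analytic case $g'$ has countably many zeros. Theorem 1 then applies for all but countably many ratios $a$. ∎

### B.5 Proof of Theorem 3

Sufficiency is Lemma 3. For necessity, let first $\alpha<1$. If all $2\times2$ principal blocks of $Q$ are singular, then $Q_{ij}=(Q_{ii}Q_{jj})^{1/2}$ and (3.1) holds with $\epsilon=0$. Otherwise some edge is part of an ellipse, and we conclude by Theorem 1 and P2.

From now on $\alpha\ge1$ and (3.1) fails. Let $\epsilon_{ij}$ be the smallest eigenvalue of the block indexed by $\{i,j\}$. If all the $\epsilon_{ij}$ had a common value $\epsilon$, then $Q_{ij}^2=(Q_{ii}-\epsilon)(Q_{jj}-\epsilon)$ for $i\ne j$, which gives (3.1). Hence $\epsilon_{ij}\ne\epsilon_{ik}$ for some distinct $i,j,k$. By P2 we may restrict to these coordinates and assume $d=3$.

By interlacing, the two smallest eigenvalues of $Q$ differ. The largest one is simple by the Perron–Frobenius theorem. Write them $\mu_0>\mu_1>\mu_2\ge0$, with orthonormal eigenvectors $\mathbf p>\mathbf 0$, $\mathbf q_1$, $\mathbf q_2$. For $i=1,2$ put

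$$
\kappa_i=\mu_i/\mu_0,\qquad c_i=1-\kappa_i\in(0,1],\qquad m_i=m_i(t)=1-c_it,
$$

and write $\mathbf m\mathbf w=(m_1w_1,m_2w_2)$. Note that $c_1\ne c_2$.

We first construct a measure whose image under $\mathcal R$ vanishes on $C$. We then cancel the image on the edges and on the vertices.

**Lemma 6** (Zeros in two variables). *The function $\Lambda(\mathbf s)=\int_0^1(1-t)^{\alpha-1}m_1^{s_1}m_2^{s_2}\,\mathrm dt$ has a zero with $\operatorname{Re}s_1,\operatorname{Re}s_2\ge3$.*

*Proof.* For $L>0$ and $\operatorname{Re}\zeta>0$, define $\mathbf s$ by

$$
c_1s_1=\frac{L\zeta}2+\frac{2iL^2}{c_2-c_1},\qquad c_2s_2=\frac{L\zeta}2-\frac{2iL^2}{c_2-c_1}.
$$

Then $\sum_j c_js_j=L\zeta$ and $\sum_j c_j^2s_j=-2iL^2+O(L)$. At $t=x/L$, the integrand tends to $e^{-\zeta x+ix^2}$ as $L\to\infty$, and its modulus is at most $e^{-x\operatorname{Re}\zeta}$. Hence, locally uniformly in $\operatorname{Re}\zeta>0$,

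$$
L\Lambda(\mathbf s)\to\int_0^\infty e^{-\zeta x+ix^2}\,\mathrm dx=e^{i\pi/4}\,\Psi(e^{i\pi/4}\zeta/2),\qquad\Psi(z)=\int_0^\infty e^{-2zx-x^2}\,\mathrm dx.
$$

The equality follows by rotating the contour for $\zeta>0$, and then by analytic continuation.

We have $\Psi(z)+\Psi(-z)=\sqrt\pi e^{z^2}$. If the nonconstant entire function $e^{-z^2}\Psi(z)$ omitted $0$, it would also omit $\sqrt\pi$, contrary to Picard's theorem. So $\Psi$ has a zero $z$. It is not real, and by conjugation we may take $\operatorname{Im}z>0$. If $\operatorname{Re}z<0$, then

$$
\sqrt\pi\,|e^{z^2}|=|\Psi(-z)|\le\sqrt\pi/2,
$$

which forces $\operatorname{Im}z>|\operatorname{Re}z|$. In all cases $\zeta=2e^{-i\pi/4}z$ has positive real part.

By Hurwitz's theorem, $\Lambda(\mathbf s)$ vanishes at points $\zeta_L\to\zeta$. At these points $\operatorname{Re}s_j=L\operatorname{Re}\zeta_L/(2c_j)\to\infty$. ∎

We write the nonzero points of the orthant as $\mathbf x=(\mathbf p+u_1\mathbf q_1+u_2\mathbf q_2)/r$, where $r>0$ and $\mathbf u$ ranges over a compact triangle $\Delta$. Then $N_Q(\mathbf x)=n(\mathbf u)/r$, with $n(\mathbf u)^2=\mu_0(1+\sum_i\kappa_iu_i^2)$. If $\sigma=n(\mathbf u)^\alpha G(\mathbf u)\,\mathrm d\mathbf u$, then $\mathcal R\sigma$ is the image under the projection of the measure

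$$
\alpha r^{\alpha-1}G(\mathbf u)\,\mathrm dr\,\mathrm d\mathbf u=\alpha r^{\alpha+3}G(\mathbf u)\,\mathrm d\mathbf x\quad\text{on }\{N_Q>1\}.\tag{B.6}
$$

**Lemma 7** (The open face). *There is a nonzero Lipschitz function $G$ on $\Delta$ for which $\mathcal R\sigma$ vanishes on $C$.*

*Proof.* Let $\mathbf z\in C$ have coordinate $\mathbf w\in\Delta$. By (2.1), the points outside the ball which project onto $\mathbf z$ are $\mathbf z+\lambda Q\mathbf z$, $\lambda>0$. With $t=\lambda\mu_0/(1+\lambda\mu_0)$, their coordinates are $r=(1-t)n(\mathbf w)$ and $\mathbf u=\mathbf m\mathbf w$. The injective map $(t,\mathbf w)\mapsto(r,\mathbf u)$ has absolute Jacobian

$$
m_1m_2\Big(n-(1-t)\sum_i\frac{c_iw_i\,\partial_in}{m_i}\Big)=\frac{\mu_0m_1m_2}{n(\mathbf w)}\Big(1+\sum_i\frac{\kappa_i^2w_i^2}{m_i}\Big).
$$

Take $\mathbf s$ from Lemma 6 and $G(\mathbf u)=|u_1|^{s_1-1}|u_2|^{s_2-1}H(\mathbf u)$. The density of $\mathcal R\sigma$ on $C$ is then $\alpha\mu_0n^{\alpha-2}|w_1|^{s_1-1}|w_2|^{s_2-1}\mathcal LH(\mathbf w)$, where

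$$
\mathcal LH(\mathbf w)=\int_0^1k(\mathbf w,t)H(\mathbf m\mathbf w)\,\mathrm dt,\qquad k=(1-t)^{\alpha-1}m_1^{s_1}m_2^{s_2}\Big(1+\sum_i\frac{\kappa_i^2w_i^2}{m_i}\Big).
$$

Let $\Omega=\{\mathbf w\in\mathbb C^2:|\operatorname{Re}w_i|<D,\ |\operatorname{Im}w_i|<1/2\}$, with $D\ge1$ so large that $\Delta\subset\Omega$. Let $\mathcal H$ be the Banach space of bounded holomorphic functions on $\Omega$. It suffices to find a nonzero $H\in\mathcal H$ with $\mathcal LH=0$. Indeed, $G$ is then Lipschitz and does not vanish identically on $\Delta$.

Put $V=\sum_ic_iw_i\partial_i$. A direct calculation gives

$$
(V+\partial_t)[H(\mathbf m\mathbf w)]=-t\sum_ic_i^2w_i(\partial_iH)(\mathbf m\mathbf w).
$$

Integrating by parts in $t$, we obtain

$$
\begin{aligned}
(1+V)\mathcal LH(\mathbf w)={}&k(\mathbf w,0)H(\mathbf w)-k(\mathbf w,1)H(\kappa_1w_1,\kappa_2w_2)\\
&+\int_0^1\Big[(k+Vk+\partial_tk)H(\mathbf m\mathbf w)-tk\sum_ic_i^2w_i(\partial_iH)(\mathbf m\mathbf w)\Big]\mathrm dt.
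\end{aligned}
$$

We examine the three terms as operators on $\mathcal H$.

- The factor $k(\mathbf w,0)=1+\sum_i\kappa_i^2w_i^2$ has real part at least $1/2$, so the first term is invertible.
- The second term involves $H$ only on a compact subset of $\Omega$. It is compact by Montel's theorem.
- The point $\mathbf m\mathbf w$ is at distance at least $t\min_ic_i/2$ from $\partial\Omega$. By Cauchy's estimate, $t|(\partial_iH)(\mathbf m\mathbf w)|=O(\|H\|)$ uniformly. Since $\alpha\ge1$ and $\operatorname{Re}s_i\ge3$, the function $\sup_\Omega(|k|+|Vk|+|\partial_tk|)$ is integrable in $t$. So the integral over $[0,\eta]$ has an operator norm which tends to $0$ with $\eta$. The integral over $[\eta,1]$ is compact by Montel's theorem. Hence the third term is compact.

Thus $(1+V)\mathcal L$ is a compact perturbation of an invertible operator. It is not surjective, because

$$
(1+V)\mathcal LH(\mathbf 0)=\Lambda(\mathbf s)H(\mathbf 0)=0\quad\text{for all }H\in\mathcal H.
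$$

By the Fredholm alternative it annihilates some $H\ne0$. Finally, $1+V$ multiplies each monomial by a positive number, so $\mathcal LH=0$. ∎

By the proof of Lemma 3, each edge of $\mathbb S_{N_Q}$ consists, for the restricted norm, of one critical point and two arcs. On these arcs $\psi(u)=\kappa u$, where $\kappa\in[0,1)$ is the ratio of the eigenvalues of the corresponding block.

**Lemma 8** (The edges). *Let $\alpha\ge1$ and let $\Gamma$ be an arc with $\psi(u)=\kappa u$. For every measure $\nu$ on $\Gamma$ with a Lipschitz density in $u$, there is a finite measure $\tau$ on $\Gamma$ such that $\mathcal R\tau=\nu$ on $\Gamma$.*

*Proof.* Let $\mathcal F$ be the space of functions $F$ on $[0,b]$ with Lipschitz derivative and $F(0)=F'(0)=0$, normed by $\|F''\|_\infty$. Put $PF(w)=\mathbb EF(U_w)$. By (B.1) and (B.2), it suffices to solve in $\mathcal F$ the equation

$$
F(w)-PF(w)=\frac{(1-\kappa)\,w\,\nu(\Gamma_w)}{\alpha\,n(w)^\alpha(1+\kappa^2w^2)},
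$$

and to define $\tau$ by $f_\tau=F'$. The right-hand side belongs to $\mathcal F$.

For $j=0,1$, let $M_j\in[\kappa,1)$ have distribution function $m^j((m-\kappa)/(1-\kappa))^{\alpha-1}$ on $[\kappa,1]$. With $\gamma(w)=\kappa^2w^2/(1+\kappa^2w^2)$,

$$
PF(w)=(1-\gamma(w))\,\mathbb EF(M_0w)+\gamma(w)\,\mathbb EF(M_1w).
$$

In $(PF)''$, the terms containing $F''$ define an operator of norm at most $\max_j\mathbb EM_j^2<1$. The other terms contain only $F$ and $F'$, and are compact by the Arzelà–Ascoli theorem. So $1-P$ is a compact perturbation of an invertible operator. It is injective by the argument of Lemma 2, hence surjective. ∎

**End of the proof.** Let $\sigma$ be given by Lemma 7. We check that $\mathcal R\sigma$ has a Lipschitz density on each edge, say on $C_{\{1,2\}}$. Parametrize one of its two arcs by $\mathbf z=\boldsymbol\theta(w)$. By (2.1), the part of its preimage outside the ball is described injectively by

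$$
\mathbf x=\mathbf z+\lambda\operatorname{Diag}(1,1,\xi)\,Q\mathbf z,\qquad\lambda>0,\quad0\le\xi\le1.
$$

Here $|\mathbf x|\asymp1+\lambda$ and $|\partial_w\mathbf x|=O(1+\lambda)$. The Jacobian of $(w,\lambda,\xi)\mapsto\mathbf x$ is a polynomial of degree at most $2$ in $\lambda$, with coefficients smooth on $[0,b]\times[0,1]$. The Lebesgue density in (B.6) is locally Lipschitz on $\mathbb R^3_+\setminus\{\mathbf 0\}$ and homogeneous of degree $-\alpha-3$. Its product with the absolute Jacobian is thus bounded and Lipschitz in $w$, with constants $O((1+\lambda)^{-\alpha-1})$. Integrating in $\lambda$ and $\xi$ proves the claim. The critical point of the edge has a preimage of Lebesgue measure zero, so it receives no mass.

We apply Lemma 8 to the six arcs. By Lemma 1 and (B.3), a measure on one arc contributes nothing to the other arc or to the critical point of the same edge. By P3 it contributes nothing to $C$ or to the other edges. We thus obtain a measure $\tau$ on the edges such that $\tau'=\mathcal R(\sigma-\tau)$ is carried by the vertices. By P3, $\sigma-\tau-\tau'\in\ker\mathcal R$. Its restriction to $C$ is $\sigma\ne0$, so $N_Q$ is not $\alpha$-determining. ∎
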